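# The Price of a Spanning Tree for RelaySum

Claude

*Autonomous unpublished manuscript*

## Abstract

RelaySum delivers sums of the workers' data without attenuation, but it uses only a spanning tree of the network. We ask how much time this restriction costs in distributed mean estimation. The benchmark is the best protocol that uses every link with unlimited bandwidth, and one tree must compete with it at all times. We prove that every connected network with $n$ workers has a spanning tree on which every worker matches the benchmark after a slowdown of $O(\log^2 n/\log\log n)$. A constant slowdown is impossible: on some planar networks of degree four, every spanning tree has slowdown $\Omega(\log n/\log\log n)$. For the error averaged over workers, the worst-case slowdown lies between $\sqrt{\log n/\log\log n}$ and $\log n/\log\log n$, up to constants. The main step is to show that one spanning tree can preserve the volume of every ball of an arbitrary graph, up to a factor of two in size and a polylogarithmic factor in radius.

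## 1 Introduction

Workers in a decentralized network benefit from collaboration as the data of others reaches them. Gossip averaging spreads this data by diffusion. The RelaySum mechanism studied by Vogels et al. [1] forwards it at full weight, one hop per round, with one vector per link. On a tree, this gives each worker the average of all samples that could have reached it [1, Appendix F].

On other networks, RelaySum first discards all links outside a spanning tree. The experiments in [1, Section 5.2] suggest that little is lost. Distances alone do not explain this, since every spanning tree of a ring puts two neighbors $n-1$ hops apart. A worker estimating a common mean, however, does not need the samples of any particular neighbor. It needs as many samples as it would have received in the original network.

This leads to our question. *Does every network have one spanning tree on which every worker, at every time, is almost as well informed as in the whole network?*

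We show that the answer is yes up to a polylogarithmic slowdown, and no up to a constant one. With $\mu=\Theta(\log n/\log\log n)$, our worst-case bounds on the slowdown of the best tree are as follows.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Error of every worker | $\Omega(\mu)$ | $O(\mu\log n)$ |
| Error averaged over workers | $\Omega(\sqrt\mu)$ | $O(\mu)$ |

On volume-doubling networks, such as grids, both slowdowns are constant. The tree must be chosen with care: on a square grid, the Spanning Tree Protocol [2] can return a tree with slowdown $\Omega(n^{1/6})$.

We do not close the gaps in the table. Our guarantees concern mean estimation, and we claim no new optimization rate for RelaySGD.

## 2 Related work

Berthier, Bach and Gaillard [3] study gossip as a statistical problem, with the average over a ball as the ideal estimate. Message passing computes that average on trees. RelaySum does the same for streams of samples [1]. To our knowledge, no earlier work bounds the loss from running these methods on one spanning tree of an arbitrary graph.

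Low-stretch spanning trees preserve distances on average [4], and Ramsey spanning trees preserve the distances from a subset of the vertices [5]. Both allow exceptional workers, who can dominate even the average estimation error. Kontogeorgiou and Winter [6, Question 5.1] ask whether graphs of *uniform* volume growth have spanning trees of the same growth. We assume no uniformity, and each vertex must keep its own growth profile. Our lower bounds use non-uniform growth and do not bear on their question.

Our construction is closest to work on universal Steiner trees. Busch et al. [7] introduce cluster aggregation and build trees that respect a hierarchy of partitions by recursively preserving shortest paths. Their loss depends on how many clusters a ball can meet. Our Lemma 4 has constant loss and needs only well-separated scales. Busch et al. [8] obtain logarithmic cluster aggregation by claiming prefixes of paths. We use the same prefixes, and schedule them by adapting the independent-set analyses of Luby [9] and Métivier et al. [10]. Chang et al. [11] use related hierarchies for spanning tree covers of doubling graphs.

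For the averaged error, we combine the shortcuts of Khuller, Raghavachari and Young [12] with the scale selection of Goel and Post [13]. The lower bound for individual workers uses an asymmetric version of Laakso's recursive graph [14].

## 3 Method

**Setup.** The network is a connected graph $G=(V,E)$ with $n\ge2$ workers and diameter $D$. For a graph $H$, let $B_H(v,r)$ be the closed ball of real radius $r$ around $v$. In each round, every worker draws an independent sample with unknown common mean and variance $\sigma^2$. It then exchanges messages with its neighbors. The number of samples that can reach $v$ through $H$ in $t$ rounds is
$$N_H(v,t)=\sum_{r=1}^t|B_H(v,r)|.$$

**RelaySum.** On a spanning tree $T$, RelaySum [1, Algorithm 5] averages exactly these samples, so its mean squared error at $v$ is $\sigma^2/N_T(v,t)$. Our benchmark is $\sigma^2/N_G(v,t)$, which is attained by flooding all samples through $G$. For Gaussian data this is minimax optimal, both for each worker and on average, as a Gaussian prior with variance tending to infinity shows.

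**Slowdown.** The *slowdown* of $T$ is the least positive integer $a$ such that
$$N_T(v,at)\ge N_G(v,t)\qquad\text{for all }v\text{ and }t.$$
Its *mean slowdown* is the least positive integer $a$ such that
$$\sum_v\frac1{N_T(v,at)}\le\sum_v\frac1{N_G(v,t)}\qquad\text{for all }t.$$
The second definition corresponds to the error measured in [1].

**Volume-preserving trees.** A spanning tree $T$ is an *$(\alpha,K)$-tree* if
$$|B_T(v,\alpha r)|\ge|B_G(v,r)|/K\qquad\text{for all }v\text{ and all integers }r\ge1.$$

**Cells and pieces.** We use partitions of the vertices into connected sets, called *cells*. The diameter of a cell is measured in its induced subgraph.

Suppose that some cells are *claimed*, and that every other cell has a fixed *guide*, which is a path from one of its vertices to a claimed vertex. The *prefix* of an unclaimed cell is the part of its guide before the first currently claimed vertex. Its *footprint* is the set of cells that this prefix meets.

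In one *phase*, we select unclaimed cells with pairwise disjoint footprints and claim those footprints. The union of each selected footprint is a *piece*. The corresponding prefix is its *spine*, and the next vertex of the guide is its *exit*. Every exit was claimed before the phase began.

Algorithm 1 uses these phases twice: to build cells that are large enough for all their members, and to build a tree that keeps each cell close together. Its *ranks* classify vertices by the volume of their balls.

> **Algorithm 1: Volume-preserving spanning tree**
>
> **Input:** $G$, a number of ranks $m$, and a scale ratio $\Gamma$.
> 1. Take the least $s^*\ge1$ with $\Gamma^{s^*}\ge D$. Set $\Delta_s=D\Gamma^{s-s^*}$ and $R_s=\Delta_s/(12m)$.
> 2. Let $\mathcal C_0$ consist of singletons, and let $\mathcal C_{s^*}=\{V\}$.
> 3. For $s=1,\dots,s^*-1$, assign ranks in $\{1,\dots,m\}$ as in Appendix A.2 or A.5. Coarsen $\mathcal C_{s-1}$ to $\mathcal C_s$ by Lemma 3 with radius $R_s$.
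> 4. Return the tree that Lemma 4 builds on $V$, starting from any one vertex.

## 4 Theoretical analysis

A route pays for a detour whenever it enters a new piece. The following lemma bounds the number of such detours.

**Lemma 1 (Key lemma).** *For any guides, any nonempty set $\mathcal A$ of cells can be claimed in at most $\lceil32\ln|\mathcal A|\rceil+1$ phases that select only cells of $\mathcal A$.*

**Remark.** The guides need not be shortest paths. This lets us choose guides that never lead a worker toward a smaller volume class.

From now on, $\mu$ is the least positive integer with $\mu^\mu\ge n$.

**Theorem 1 (Every worker).**

**(Upper bound.)** *For $2\le K\le n$, every connected graph has an $(\alpha,K)$-tree of diameter at most $4D$ with*
$$\alpha=O\!\left(\frac{\log^2n}{\log K}\right).$$
*It can be found in expected polynomial time. In particular, some spanning tree has slowdown $O(\mu\log n)$.*

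**(Lower bound.)** *For every power of two $\alpha$ and integer $K\ge2$, there is a planar graph of maximum degree four with $K^{O(\alpha)}$ vertices and no $(\alpha,K)$-tree. In particular, for infinitely many $n$, there is such a graph on which every spanning tree has slowdown $\Omega(\mu)$.*

**Theorem 2 (Averaged error).** *Every connected graph has a spanning tree with mean slowdown at most $40\mu+49$. For infinitely many $n$, there is a planar graph on which every spanning tree has mean slowdown $\Omega(\sqrt\mu)$.*

The logarithms disappear when volumes cannot grow too quickly.

**Definition 1 (Volume doubling).** For an integer $\Lambda\ge2$, the graph $G$ is *$\Lambda$-doubling* if $|B_G(v,2r)|\le\Lambda|B_G(v,r)|$ for all $v$ and real $r>0$.

**Theorem 3 (Doubling networks).** *Every connected $\Lambda$-doubling graph has an $(\alpha,\Lambda^4)$-tree, where $\alpha$ depends only on $\Lambda$. Its slowdown is therefore bounded independently of $n$.*

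All proofs are in Appendix A.

## 5 Examples and practical properties

### 5.1 Effect of the choice of tree

Number the workers of a $k\times k$ grid row by row. With ties broken by the lowest identifier, the Spanning Tree Protocol returns a comb consisting of the first row and all columns. Workers in the lower half have $|B_T(v,r)|\le2r+1$ for $r\le k/4$. The averaged error at time $\lfloor k/4\rfloor$ is thus $\Omega(\sigma^2/k^2)$.

The benchmark is $O(\sigma^2/t^3)$ for $t\le k$, so it passes this accuracy in $O(k^{2/3})$ rounds. Even the mean slowdown of the comb is therefore $\Omega(k^{1/3})=\Omega(n^{1/6})$. Theorem 3 gives a constant on the same network.

### 5.2 Fixed trees compared to changing routes

The lower bounds are caused by fixing the tree. A protocol that knows $G$ and changes its routes avoids them with one vector and one counter per link.

For $r=1,2,4,\dots$, greedily select disjoint balls of radius $r$ in order of decreasing size. Spend $r$ rounds sampling and $r$ rounds summing within each ball. Then spend $2r$ rounds forwarding the estimate with the largest count. Every $v$ is within $2r$ of the center of a selected ball at least as large as its own, so it receives an average of at least $r|B_G(v,r)|\ge N_G(v,r)$ samples. This happens by round $8r$, giving slowdown at most $16$.

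## 6 Conclusion

For mean estimation, RelaySum on one well-chosen spanning tree is within a polylogarithmic time factor of every protocol on the full network. The guarantee holds for all workers and all times at once. Some loss is unavoidable on irregular networks, even for the averaged error. It remains open to determine the exact exponents of the logarithms and to construct the trees efficiently without global knowledge of the network.

## Appendix A: Analysis of the slowdown

Section A.1 contains the lemmas. Sections A.2 and A.3 prove Theorem 1, and Sections A.4 and A.5 prove Theorems 2 and 3.

### A.1 Notation and technical preliminaries

Write $\Psi_H(r)=\sum_v1/|B_H(v,r)|$. This quantity is nonincreasing in $r$ and at least one.

**Lemma 2 (Volumes and time).** *Let $\alpha,K,a$ be positive integers.*

1. *An $(\alpha,K)$-tree has slowdown at most $\alpha+K$. A tree with slowdown at most $a$ is a $(2a,2a)$-tree.*
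2. *If $\Psi_T(\alpha r)\le K\Psi_G(r)$ for all integers $r\ge1$, the mean slowdown is at most $\alpha+K$. If the mean slowdown is at most $a$, then $\Psi_T(2ar)\le2a\Psi_G(r)$ for all such $r$.*

*Proof.* The first statement of each part follows from
$$N_T(v,(\alpha+K)t)\ge Kt|B_T(v,\alpha t)|,\qquad N_G(v,t)\le t|B_G(v,t)|.$$
For the second statements, take $t=2r$ and use
$$N_T(v,2ar)\le2ar|B_T(v,2ar)|,\qquad N_G(v,2r)\ge r|B_G(v,r)|.\qquad\square$$

*Proof of Lemma 1.* Form a conflict graph on the unclaimed cells of $\mathcal A$, joining two cells if their footprints intersect. Footprints only shrink, so no new conflicts arise. In each phase, order the cells uniformly at random and select those that precede all their neighbors.

Suppose there are $e>0$ conflicts, and fix a cell $C$ of degree $d_C>0$. List its neighbors by the first position at which the prefix of $C$ enters their footprints, breaking ties arbitrarily. Selecting a neighbor $C'$ either claims $C$ or cuts its prefix before that position. This removes the conflicts of $C$ with $C'$ and with all later neighbors in the list.

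Let $l_C$ be the number of neighbors of $C$ with degree at most $d_C$. For each such neighbor $C'$, consider the event that $C'$ comes first among $C$, $C'$ and all their neighbors. This event has probability at least $1/(2d_C)$ and implies that $C'$ is selected. For fixed $C$, these events are disjoint. The expected number of conflicts removed at $C$ is therefore at least
$$\frac{1+\dots+l_C}{2d_C}\ge\frac{l_C^2}{4d_C}.$$
We have $\sum_Cl_C\ge e$ and $\sum_Cd_C=2e$. By Cauchy–Schwarz, the displayed bounds sum to at least $e/8$. Each conflict is counted at most twice, so a phase removes at least $e/16$ conflicts in expectation.

Initially $e\le|\mathcal A|^2/2$. After $\lceil32\ln|\mathcal A|\rceil$ phases, the expected number of conflicts is at most $1/2$. With probability at least $1/2$ there are none, and one more phase selects all remaining cells. Restarting after a failure finds such a sequence in expected polynomial time. $\square$

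In the next two lemmas, $h$ is an upper bound on the number of phases needed to claim all cells. Lemma 1 always allows $h=\lceil32\ln n\rceil+1$.

**Lemma 3 (Coarsening).** *Take a partition into cells of diameter at most $\Delta$, a radius $R\ge0$, and ranks $\nu:V\to\{1,\dots,m\}$. There is a coarser partition into cells of diameter at most*
$$6m(R+\Delta)+4h\Delta$$
*in which the cell of every $v$ contains a ball $B_G(x,R)$ with $\nu(x)\ge\nu(v)$.*

*Proof.* Let $U(v)$ be the union of the cells meeting $B_G(v,R)$. Within $G[U(v)]$, every vertex is at distance at most $\rho=R+\Delta$ from $v$. Define
$$Y_j=\bigcup_{\nu(v)\ge j}U(v),\qquad Y_{m+1}=\emptyset.$$
The *layer* of $u$ is the largest $j$ with $u\in Y_j$. It is constant on cells and is at least $\nu(u)$.

For each $j$, choose a maximal disjoint family among the sets $U(x)$ that have $\nu(x)=j$ and avoid $Y_{j+1}$. Call these sets *hubs*. A hub of rank $j$ lies in layer $j$, so all hubs are disjoint.

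Call a path *ascending* if its layer never decreases. Let $\phi(u)$ be the length of a shortest ascending path from $u$ to a hub. If $u$ has layer $j$, then $u\in U(v)$ for some $v$ of rank $j$. By maximality, $U(v)$ meets a hub or $Y_{j+1}$. Follow a shortest path inside $U(v)$ from $u$ to that set. It is ascending and has length at most $2\rho$. Repeating this gives
$$\phi(u)\le2m\rho.\tag{1}$$
Paths inside a cell are ascending, so $\phi$ varies by at most $\Delta$ on each cell.

Claim the hubs, and give every other cell a shortest ascending path to a hub as its guide. Along a guide, $\phi$ decreases by one at each step. Claim all cells in at most $h$ phases. Assign each piece to the same hub as its exit. Each hub, together with its pieces, is a new cell.

From a vertex $v$ in a piece, move inside its old cell to the spine, follow the spine to the exit, and repeat until reaching a hub $U(x)$. This walk stays in the new cell and visits at most $h$ pieces. Each move to a spine has length at most $\Delta$ and increases $\phi$ by at most $\Delta$. Thus $v$ is within
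$$\phi(v)+2h\Delta+\rho\le3m\rho+2h\Delta$$
of $x$ inside the new cell, which proves the diameter bound. The walk is ascending, so $\nu(x)\ge\nu(v)$. Finally, $U(x)$ contains $B_G(x,R)$. $\square$

Now let $\mathcal C_0,\mathcal C_1,\dots$ be successively coarser partitions, starting from singletons. Assume that the cells of $\mathcal C_s$ have diameter at most $\Delta_s$, where $\Delta_s\ge(4h+2)\Delta_{s-1}$.

An *$s$-tube* is a pair $(Z,P)$ in which $Z$ is a union of cells of $\mathcal C_s$ and $P$ is a path meeting all those cells. We require $P$ to be a shortest path between its endpoints in $G[Z]$. It may be a single vertex.

**Lemma 4 (Trees in tubes).** *For every $s$-tube $(Z,P)$, there is a spanning tree $T$ of $G[Z]$ containing $P$ such that:*

1. *Every vertex is within tree distance $2\Delta_s$ of $P$.*
2. *For $i\le s$, any two vertices of $Z$ in the same cell of $\mathcal C_i$ are within tree distance $9\Delta_i$.*

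*Proof.* We use induction on $s$. For $s=0$, take $T=P$.

For $s\ge1$, put $\phi(v)=d_{G[Z]}(v,P)$, which is at most $\Delta_s$. Work with the cells of $\mathcal C_{s-1}$ inside $Z$. Claim those that meet $P$, and call their union $Z_0$. Give each other cell a shortest path to $P$ in $G[Z]$ as its guide, and claim all cells in at most $h$ phases.

The pair $(Z_0,P)$ is an $(s-1)$-tube, and so is each piece with its spine. Take their trees by induction, and add the edge from the end of each spine to its exit. Each piece is attached by one edge to an earlier part, so the result is a spanning tree.

For the first claim, move from $v$ to the spine of its piece, follow the spine to the exit, and repeat. Each move to a spine has length at most $2\Delta_{s-1}$ and increases $\phi$ by at most that amount. Each step along a guide decreases $\phi$ by one. After at most $h$ pieces we are in $Z_0$, within tree distance $2\Delta_{s-1}$ of $P$. Hence
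$$d_T(v,P)\le\phi(v)+(4h+2)\Delta_{s-1}\le2\Delta_s.$$

For $i<s$, every cell of $\mathcal C_i$ in $Z$ lies in one of the smaller tubes, so the second claim follows by induction. For $u,v$ in one cell of $\mathcal C_s$, let $u',v'$ be their nearest vertices of $P$ in $T$. Then $d_{G[Z]}(u',v')\le5\Delta_s$. Since $T$ contains the shortest path $P$, also $d_T(u',v')\le5\Delta_s$. Therefore $d_T(u,v)\le9\Delta_s$. $\square$

### A.2 Proof of Theorem 1: upper bound

Run Algorithm 1 with
$$m=\lceil\log_Kn\rceil,\qquad h=\lceil32\ln n\rceil+1,\qquad\Gamma=12m+8h.$$
At scale $s$, use the ranks $\nu(v)=\max\{1,\lceil\log_K|B_G(v,R_s)|\rceil\}$.

By Lemma 3 and induction, the cells of $\mathcal C_s$ for $1\le s<s^*$ have diameter at most
$$6mR_s+(6m+4h)\Delta_{s-1}=\Delta_s.$$
The cell of $v$ contains a ball of rank at least $\nu(v)$, so it has at least $|B_G(v,R_s)|/K$ vertices. The top cell $V$ has diameter $D=\Delta_{s^*}$. Apply Lemma 4 to $V$ with a one-vertex path. The resulting tree has diameter at most $4D$.

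Given $r\ge1$, choose the least $s\in\{1,\dots,s^*\}$ with $R_s\ge r$, or $s=s^*$ if there is none. Since $\Delta_0\le1$, in every case $\Delta_s\le12m\Gamma r$. The cell of $v$ in $\mathcal C_s$ has at least $|B_G(v,r)|/K$ vertices and lies in $B_T(v,9\Delta_s)$. We may therefore take
$$\alpha=108m\Gamma=O(\log^2n/\log K).$$
There are $O(\log n)$ scales, and the tubes at each scale are disjoint, so the construction takes expected polynomial time. Taking $K=\max\{2,\lceil\log_2n\rceil\}$ and applying Lemma 2 gives the slowdown bound. $\square$

### A.3 Proof of Theorem 1: lower bound

We place growing groups of workers along a detour, so that the tree cannot cut it. Nesting such detours doubles the stretch at each level.

**Construction.** Write $\alpha=2^p$, and set $q_i=2^{p+3-i}$ for $1\le i\le p+2$. A *weight* at a vertex is a balanced binary tree whose root is joined to that vertex by one edge.

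Let $H_0$ be a path of length $\ell_0$, with its endpoints as terminals. To build $H_i$, start with terminals $a,b$ and further vertices $x,y$. Join $a$ to $x$, $x$ to $y$, and $y$ to $b$ by paths of $q_i$ edges each. Add a detour
$$x=u_0,u_1,\dots,u_{4q_i}=y.$$
Replace each of these $7q_i$ edges by a copy of $H_{i-1}$. Then, for $k=1,\dots,4q_i$ in order, attach a weight at $u_k$ with $2K$ times as many vertices as $H_i$ has so far. The distance between the terminals is $\ell_i=3q_i\ell_{i-1}$.

Let $G$ be $H_{p+2}$ with one more weight, of size $2K|H_{p+2}|$, at $b$. This graph is series-parallel with pendant trees, so it is planar. Terminals have degree one within their copies, so its maximum degree is four. Moreover,
$$|H_i|\le7q_i(2K+1)^{4q_i}|H_{i-1}|,\qquad\sum_iq_i<8\alpha.$$
Thus $n\le(\ell_0+1)K^{O(\alpha)}$. Choose $\ell_0=O(\alpha\log K)$ large enough that $\ell_0\ge1+\log_2n$. Then $n=K^{O(\alpha)}$, and every weight lies within distance $\ell_0$ of its attachment vertex.

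**Forced detours.** Suppose that $T$ is an $(\alpha,K)$-tree. Say that $T$ *crosses* a copy of $H_i$ if it contains a path between the terminals inside that copy. We claim that any such path has length at least $2^i\ell_i$. This is clear for $i=0$.

For $i\ge1$, suppose that the path takes the short route from $x$ to $y$. Since $T$ has no cycle, it fails to cross some copy of $H_{i-1}$ on the detour, say the one between $u_k$ and $u_{k+1}$.

A tree path from $u_k$ that leaves this copy of $H_i$, or reaches the weight at some $u_j$ with $j>k$, must run from $x$ to $a$ or along the short route from $x$ to $y$. By induction, its length is at least
$$q_i2^{i-1}\ell_{i-1}=4\alpha\ell_{i-1}.$$
For $r=2\ell_{i-1}$, the ball $B_T(u_k,\alpha r)$ therefore contains only vertices of the copy that were present before the weight at $u_{k+1}$ was attached. That weight is $2K$ times larger and lies in $B_G(u_k,r)$, a contradiction.

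The crossing path must take the detour. Its length is at least $6q_i2^{i-1}\ell_{i-1}=2^i\ell_i$, which proves the claim.

At the top level, $d_T(a,b)\ge4\alpha\ell_{p+2}$. For $r=2\ell_{p+2}$, the ball $B_G(a,r)$ contains the final weight, while $B_T(a,\alpha r)$ misses it. This is again a contradiction.

Finally, take $K=\alpha\ge2$. Lemma 2 excludes slowdown at most $\alpha/2$, and $\log n=O(\alpha\log\alpha)$ gives $\alpha=\Omega(\mu)$. $\square$

### A.4 Proof of Theorem 2

**Lemma 5.** *For every vertex $v$ and integer $r\ge1$,*
$$\sum_{u\in B_G(v,\mu r)}\frac1{|B_G(u,r)|}\ge\frac12.$$

*Proof.* Put $b_i=|B_G(v,ir)|$ and $b_{-1}=0$. Every $u\in B_G(v,ir)$ has $|B_G(u,r)|\le b_{i+1}$. If $b_{i+1}\le2b_i$ for some $0\le i<\mu$, the claim follows. Otherwise, by the arithmetic–geometric mean inequality, the sum is at least
$$\sum_{i=0}^{\mu-1}\frac{b_i-b_{i-1}}{b_{i+1}}\ge\frac12\sum_{i=0}^{\mu-1}\frac{b_i}{b_{i+1}}\ge\frac\mu2n^{-1/\mu}\ge\frac12.\qquad\square$$

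**Upper bound.** We use the following marking fact. In a rooted tree with $e$ edges, for any integer $\rho\ge1$, one can mark at most $e/\rho$ vertices so that every vertex is within $\rho$ of a mark or the root. While the depth exceeds $\rho$, mark the $\rho$-th ancestor of a deepest vertex and delete its proper descendants. Each mark deletes at least $\rho$ edges.

Fix a vertex $o$. Let $L(\rho)$ be the least number of edges in a subtree of $G$ that contains $o$ and is within distance $\rho$ of every vertex. Set $\rho_0=0$. While $L(\rho_i)>0$, let $\rho_{i+1}$ be the least element of $\{1,2,4,\dots\}$ with $L(\rho_{i+1})\le L(\rho_i)/2$. Let $I$ be the last index, and let $Q_i$ attain $L(\rho_i)$.

We build nested trees $S_I\subseteq\dots\subseteq S_0$, with $S_i$ containing the vertices of $Q_i$. Start with $S_I=\{o\}$. Given $S_{i+1}$, mark $Q_i$ at radius $\rho_{i+1}$, and add to $Q_i$ a shortest path from each mark to $S_{i+1}$. Each added path has length at most $\rho_{i+1}$. The resulting graph has at most $2L(\rho_i)$ edges, and within it every vertex is at distance at most $2\rho_{i+1}$ from $S_{i+1}$. Extend $S_{i+1}$ by breadth-first search in this graph to obtain $S_i$.

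The tree $T=S_0$ is spanning. By geometric summation, $S_i$ has at most $4L(\rho_i)$ edges, and every vertex is within tree distance $4\rho_i$ of it.

Given $r\ge1$, take a power of two $\rho\in[2\mu r,4\mu r)$ and the largest $i$ with $\rho_i\le\rho$. Then $L(\rho_i)\le2L(\rho)$. Marking $S_i$ at radius $\rho$ covers $T$ by at most $1+8L(\rho)/\rho$ tree balls of radius $5\rho$. The vertices of each such ball contribute at most one to $\Psi_T(10\rho)$.

Let $X\ni o$ be a maximal set with pairwise distances greater than $\rho$ in $G$. Since $G$ is connected, paths of length at most $2\rho+1$ between points of $X$ connect all of $X$. Hence $L(\rho)\le3\rho|X|$. The balls of radius $\mu r$ around $X$ are disjoint, so Lemma 5 gives $|X|\le2\Psi_G(r)$. Consequently,
$$\Psi_T(40\mu r)\le1+24|X|\le49\Psi_G(r).$$
Lemma 2 completes the upper bound.

**Lower bound.** Fix an even integer $\alpha\ge2$, and set
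$$w=2\alpha,\qquad\lambda=10\alpha^2+1,\qquad c=2w\lambda,\qquad M=8\alpha c.$$
A *fan* consists of a path $u_1,\dots,u_{\lambda+1}=o$, called its *rim*, and a separate *spoke* of length $2w$ from each $u_p$ with $p\le\lambda$ to $o$. It has $c$ vertices other than $o$.

Give $u_p$ height $w+p$, and give the $z$-th interior vertex of a spoke height $1+|z-w|$. Every vertex except $o$ has a higher neighbor. Now attach leaves so that each vertex of height $j$ is the center of a star with $M^j$ vertices.

Let $g$ be the resulting size of a fan, excluding the star of $o$. The graph $G$ consists of $8\alpha g$ fans that share only $o$ and its star. It is planar, and $\log n=O(\alpha^2\log\alpha)$.

The star of $o$ contributes at most one to $\Psi_G(3)$. Every other star contributes at most $1/M$, because of its higher neighbor. The diameter is at most $4w+2\le10\alpha$. Thus
$$\Psi_G(3)\le1+g\le2g,\qquad\Psi_G(10\alpha)=1.$$
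If $T$ had mean slowdown at most $\alpha/2$, Lemma 2 would give
$$\Psi_T(3\alpha)\le2\alpha g,\qquad\Psi_T(10\alpha^2)\le\alpha.\tag{2}$$

Suppose that $T$ omits a rim edge $u_pu_{p+1}$. To reach $o$ or a higher rim vertex from $u_p$, a tree path must traverse a whole spoke, of length $4\alpha$. A tree ball of radius $3\alpha$ centered in the star of $u_p$ therefore meets only this star and at most $c$ lower stars. Since $M\ge c$, its size is at most twice that of the star of $u_p$. This star contributes at least $1/2$ to $\Psi_T(3\alpha)$.

By (2), at most $4\alpha g$ fans lose a rim edge, so at least $4\alpha g$ keep their entire rim. In each of the latter, $d_T(u_1,o)=\lambda>10\alpha^2$, and hence $|B_T(u_1,10\alpha^2)|\le g$. This gives $\Psi_T(10\alpha^2)\ge4\alpha$, contradicting (2). Finally, $\log n=O(\alpha^2\log\alpha)$ implies $\alpha=\Omega(\sqrt\mu)$. $\square$

### A.5 Proof of Theorem 3

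Run Algorithm 1 with $m=1$, giving every vertex rank one. We first show that the number of phases can be bounded independently of $n$.

For $0<a\le b$, a family of disjoint balls of radius $a$ centered in $B_G(x,b)$ has at most
$$\Lambda^{\lceil\log_2(3b/a)\rceil}\tag{3}$$
members. Indeed, they all lie in $B_G(x,2b)$, and enlarging any one to radius $3b$ covers that ball.

At scale $s$, Lemmas 3 and 4 both claim cells of $\mathcal C_{s-1}$ using guides of length at most $\Delta_s$. For Lemma 3 this follows from (1). By induction, each of these cells contains a ball of radius $\Delta_s/(12\Gamma)$. This includes the singleton cells, since $\Delta_0\le1$.

Choose a maximal set of centers at pairwise distances greater than $\Delta_s$. Group the unclaimed cells by assigning each to a center within $\Delta_s$ of the start of its guide. The cells of a group lie within $2\Delta_s$ of its center, and their footprints lie within $3\Delta_s$. By (3), a group has at most $\Lambda^{\lceil\log_2(72\Gamma)\rceil}$ cells.

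Again by (3), the centers can be colored with $\Lambda^6$ colors so that centers of one color are more than $6\Delta_s$ apart. Groups of one color have disjoint footprints, so Lemma 1 can process them in the same phases. Processing the colors in turn takes $h=O_\Lambda(\log\Gamma)$ phases. We can therefore fix $\Gamma$, depending only on $\Lambda$, with $\Gamma\ge12+8h$.

For $1\le s<s^*$, the cell of $v$ contains a ball $B_G(x,R_s)$ with $d_G(v,x)\le\Delta_s=12R_s$. Hence
$$|B_G(v,R_s)|\le|B_G(x,13R_s)|\le\Lambda^4|B_G(x,R_s)|.$$
The argument of Section A.2 now gives a $(108\Gamma,\Lambda^4)$-tree, and Lemma 2 bounds its slowdown. $\square$
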